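# GRADIENT METHODS WITH RETARDS UNDER A RESIDUAL STOPPING CRITERION: UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method with retards for a symmetric positive definite system $Ax=b$ is analyzed up to the first iteration at which the residual is reduced by a factor $\theta$. The retards may be unbounded, provided that at most $p$ steps are pending at any time; retards bounded by $m$ give $p\le m+1$. For every $\tau>\sqrt2$ and on every problem, the number of iterations is at most $O(p)$ times the number that Richardson's iteration with steplength $1/(2\|A\|)$ needs to reach the precision $\theta/\tau$. The constant depends only on $\tau$. Examples show that the bound fails for $\tau<\sqrt2$ and that the order of the factor $p$ cannot be reduced. For $p\ge2$ and condition number $\kappa\ge47$, the worst-case number of iterations has exact order $\kappa(p+\ln(1/\theta))$. The upper bound accounts for the insensitivity to conditioning at low precision observed by Friedlander, Martínez, Molina, and Raydan.

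**Key words.** gradient method with retards, Barzilai–Borwein method, stopping criterion, lower bounds, conjugate gradient method

**AMS subject classifications.** 65F10, 65K05, 65Y20

## 1. Introduction

Let $A$ be a symmetric positive definite matrix of order $n$, with extreme eigenvalues $\sigma_{min},\sigma_{max}$ and condition number $\kappa$. Consider the problem

$$\text{Minimize } f(x)=\tfrac12x^tAx-b^tx. \tag{1.1}$$

Write $g(x)=Ax-b$, and let $\lambda(x)=g(x)^tg(x)/g(x)^tAg(x)$ be the steepest descent steplength. Friedlander, Martínez, Molina, and Raydan [6] introduced the gradient method with retards (GMR),

$$x_{k+1}=x_k-\lambda(x_{\nu(k)})g_k,\qquad g_k=g(x_k),\qquad 0\le\nu(k)\le k, \tag{1.2}$$

and proved its convergence when the retards $k-\nu(k)$ are bounded by some $m$. The retard one gives the Barzilai–Borwein method [2], started with a steepest descent step.

Having inexact Newton methods in mind, they tested the method with the criterion

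$$\|g_k\|\le\theta\|g_0\|,\qquad 0<\theta<1. \tag{1.3}$$

We denote by $K(\theta)$ the first index that satisfies (1.3). Throughout, the norm is Euclidean, $g_0\neq0$, and the arithmetic is exact.

One of their experiments [6, Table 3.2] has $n=5000$ and $\theta=0.1$. As $\kappa$ grows from $10^5$ to $10^7$, all the tested retard strategies stop after 33 to 43 iterations, while the conjugate gradient (CG) count rises from 235 to 417. The concluding section of [6] leaves this behavior unexplained.

The later theory concerns rates of convergence. Dai and Liao [5] proved R-linear convergence of the Barzilai–Borwein method, and Dai [4] covered bounded retards. Azmi and Kunisch [1] treated the Barzilai–Borwein steplengths in Hilbert spaces. The factor $1-1/\kappa$ was obtained by Li and Sun [10] and, for methods with retards, by Li and Huang [11]. Yang and Yuan [14] found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ of the Barzilai–Borwein method. The bounds on $K(\theta)$ that follow from these rates grow at least like $\kappa$ and involve constants that depend on the matrix, so they cannot explain the experiment.

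We bound $K(\theta)$ problem by problem. Say that step $k$ is *pending at time* $j$ if $\nu(k)\le j\le k$, and assume that at most $p$ steps are pending at any time. Retards bounded by $m$ give $p\le m+1$. However, $p=2$ already allows arbitrarily long retards, provided that they do not overlap. This parameter is the analogue of the concurrency used for asynchronous stochastic gradient methods in [9].

Let $R(\eta)$ be the number of iterations that Richardson's method, with constant steplength $1/(2\sigma_{max})$, needs to reduce the same initial residual by the factor $\eta$. Our main result is that, for every $\tau>\sqrt2$,

$$K(\theta)\le 2C(\tau)\,p\,R(\theta/\tau), \tag{1.4}$$

where $C(\tau)$ depends on nothing but $\tau$. Thus small eigenvalues do not delay the method as long as they carry a sufficiently small part of $g_0$. We also show how far (1.4) can be improved: neither the threshold $\sqrt2$ nor the order of the factor $p$ can be lowered.

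In section 2 we prove the upper bounds, and in section 3 we construct the examples and determine the worst-case complexity. Section 4 returns to the experiment of [6] and to the comparison with CG. Section 5 lists what remains open.

## 2. Complexity analysis

We study the more general iteration

$$x_{k+1}=x_k-\lambda_kg_k,\qquad 1/\sigma_{max}\le\lambda_k\le\lambda(x_{\nu(k)}), \tag{2.1}$$

for which $g_{k+1}=(I-\lambda_kA)g_k$. The generalized steplengths of [6, (2.6)] can be written as

$$\lambda_k=\frac{g_{\nu(k)}^tA^{\rho(k)-3}g_{\nu(k)}}{g_{\nu(k)}^tA^{\rho(k)-2}g_{\nu(k)}}. \tag{2.2}$$

They satisfy (2.1) whenever $\rho(k)\ge3$, because $s\mapsto g^tA^sg$ is logarithmically convex. In particular, both Barzilai–Borwein steplengths are covered.

Let $P(\omega)$ be the orthogonal projector on the span of the eigenvectors with eigenvalues at most $\omega$. For real $t$ define

$$\phi_k(t)=\|e^{-tA}g_k\|^2.$$

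The function $\phi_0$ is strictly decreasing. For $0<\eta<1$, let $t(\eta)$ be the solution of $\phi_0(t)=\eta^2\|g_0\|^2$. Since $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$,

$$\sigma_{max}\,t(\eta)\le R(\eta)\le2\sigma_{max}\,t(\eta)+1. \tag{2.3}$$

The proof carries a lower bound for $\phi_k$ backward in time, from the last iterates to $x_0$. The first lemma shows that, at each stage, only the lower part of the spectrum has to be followed.

**LEMMA 2.1.** *Let $g_j\ne0$, $\mu=\lambda(x_j)$, $\beta>1$, and $t\ge0$. Then*

$$\|P(\beta/\mu)e^{-tA}g_j\|^2\ge\left(1-\beta^{-1}e^{-2(\beta-1)t/\mu}\right)\phi_j(t).$$

*Proof.* The squared eigencomponents of $g_j/\|g_j\|$ define a probability distribution on the spectrum with mean $1/\mu$. By Markov's inequality,

$$\|(I-P(\beta/\mu))e^{-tA}g_j\|^2\le\beta^{-1}e^{-2\beta t/\mu}\|g_j\|^2.$$

By Jensen's inequality, $\phi_j(t)\ge e^{-2t/\mu}\|g_j\|^2$. The two estimates give the result. ∎

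Next we select the iterates through which the bound will be carried. Fix $r>1$ and $K\ge1$, with $g_0,\dots,g_{K-1}$ nonzero, and put

$$\Lambda=\max_{j<K}\lambda(x_j).$$

Set $j_0=K-1$. Given $j_i$, let $\mu_i=\lambda(x_{j_i})$, and let $j_{i+1}$ be the largest $j<j_i$ such that $\lambda(x_j)>r\mu_i$. When there is no such $j$, set $s=i$ and $j_{s+1}=0$, and stop. By construction,

$$\mu_i\le r^{i-s}\Lambda,\qquad0\le i\le s. \tag{2.4}$$

The blocks $B_i=\{k:\ j_{i+1}\le k<j_i\}$, $0\le i\le s$, partition $\{0,\dots,K-2\}$; the block $B_s$ may be empty. We call a step $k\in B_i$ *long* if $\lambda_k>r\mu_i$. The retards enter the proof of Theorem 2.1 only through the following estimate.

**LEMMA 2.2.** *If at most $p$ steps are pending at any time, then the sum of the long steplengths is at most $p\Lambda r^2/(r-1)$.*

*Proof.* The $\mu_i$ increase with $i$. Hence the definition of $j_{i+1}$ and induction on $i$ give

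$$\lambda(x_j)\le r\mu_i\qquad\text{for } j_{i+1}<j<K,\quad 0\le i<s. \tag{2.5}$$

In the same way, $\lambda(x_j)\le r\mu_s$ for all $j<K$.

Let $k\in B_h$ be long. Since $r\mu_h<\lambda_k\le\lambda(x_{\nu(k)})\le r\mu_s$, there is an $i$ with $h\le i<s$ and

$$r\mu_i<\lambda_k\le r\mu_{i+1}.$$

By (2.5), $\nu(k)\le j_{i+1}$. Also $k\ge j_{h+1}\ge j_{i+1}$. So step $k$ is pending at time $j_{i+1}$, and at most $p$ long steps correspond to each $i$. The sum of the long steplengths is therefore at most $pr\sum_{i=1}^s\mu_i$, and (2.4) completes the proof. ∎

**THEOREM 2.1.** *For every $\tau>\sqrt2$ there is a constant $C(\tau)$, depending only on $\tau$, with the following property. Let $\{x_k\}$ be generated by (2.1), with at most $p$ steps pending at any time. Let $0<\theta<1$ and $t_*=t(\theta/\tau)$. Then $K(\theta)$ is finite and*

$$K(\theta)\le\sigma_{max}\sum_{k<K(\theta)}\lambda_k\le C(\tau)\,\sigma_{max}\Big(t_*+p\min\{t_*,1/\sigma_{min}\}\Big). \tag{2.6}$$

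*In particular, (1.4) holds.*

*Proof.* Let $K\ge1$ be any integer such that $\|g_k\|>\theta\|g_0\|$ for all $k<K$, and put $T=\sum_{k<K}\lambda_k$. Since $K\le\sigma_{max}T$, it suffices to bound $T$ as in (2.6). By the definition of $t_*$,

$$\phi_0(t)\ge\tau^{-2}\|g_j\|^2\ \text{ for some } j<K\quad\Longrightarrow\quad t<t_*. \tag{2.7}$$

We first bound $\Lambda$. Choose $j<K$ with $\lambda(x_j)=\Lambda$. For $0<\sigma\le2/\Lambda$ and $k<K$ we have $|1-\lambda_k\sigma|\le1$. So Lemma 2.1, with $\beta=2$ and $t=0$, gives

$$\|P(2/\Lambda)g_0\|^2\ge\|P(2/\Lambda)g_j\|^2\ge\tfrac12\|g_j\|^2.$$

Thus $\phi_0(t)\ge\frac12e^{-4t/\Lambda}\|g_j\|^2$ for $t\ge0$. Take $t=(\Lambda/4)\ln(\tau^2/2)$ in (2.7). Since also $\Lambda\le1/\sigma_{min}$, we obtain

$$\Lambda\le\min\left\{\frac{4t_*}{\ln(\tau^2/2)},\ \frac1{\sigma_{min}}\right\}. \tag{2.8}$$

Now we fix constants that depend only on $\tau$. Since $\tau^2>2$, there is $\beta\in(1,2)$ with $1-1/\beta>\tau^{-2}$. Choose $r\in(1,2/\beta)$, put $c=2/(r\beta)-1\in(0,1)$, and take $Z>0$ so large that

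$$\Big(1-\frac1\beta\Big)\prod_{q=1}^\infty\left(1-e^{-2(\beta-1)Zq}\right)\ge\tau^{-2}. \tag{2.9}$$

Observe that

$$|1-x|\le e^{-cx}\qquad\text{for }0\le x\le r\beta. \tag{2.10}$$

This is clear for $x\le1$. For $1<x\le r\beta$ it follows from $x-1\le e^{x-2}$ and $(1+c)x\le2$.

Construct the blocks $B_i$ with this $r$, and define

$$D_i=c\sum_{k\in B_i,\ k\text{ not long}}\lambda_k\ -\sum_{k\in B_i,\ k\text{ long}}\lambda_k.$$

Let $0<\sigma\le\beta/\mu_i$. Applying (2.10) to the steps that are not long, and $|1-x|\le e^x$ to the long ones, we get

$$\prod_{k\in B_i}|1-\lambda_k\sigma|\le e^{-\sigma D_i}.$$

Hence $\|P(\beta/\mu_i)e^{-tA}g_{j_i}\|^2\le\phi_{j_{i+1}}(t+D_i)$. By Lemma 2.1, for $0\le i\le s$ and $t\ge0$,

$$\phi_{j_{i+1}}(t+D_i)\ge\left(1-\beta^{-1}e^{-2(\beta-1)t/\mu_i}\right)\phi_{j_i}(t). \tag{2.11}$$

The factor in (2.11) is close to one only when $t/\mu_i$ is large, and $D_i$ may be negative. We therefore iterate (2.11) from a block after which $t/\mu_i$ stays large. Put

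$$z_i=Z(s+1-i)\mu_i\quad(1\le i\le s),\qquad z_{s+1}=0,$$

and

$$S_i=\sum_{0\le h<i}(D_h-z_{h+1}),\qquad 0\le i\le s+1.$$

Let $a$ be an index that minimizes $S_i$, and set $t_i=\sum_{a\le h<i}D_h$ for $a\le i\le s+1$. Then $t_a=0$ and

$$t_i=S_i-S_a+\sum_{a<h\le i}z_h.$$

Consequently $t_i\ge z_i$ for $i>a$. Moreover $t_{s+1}\ge S_{s+1}$, because $S_a\le S_0=0$.

Apply (2.11) with $t=t_i$ for $i=a,\dots,s$. The factor is $1-1/\beta$ for $i=a$, and it is at least $1-e^{-2(\beta-1)Z(s+1-i)}$ for $i>a$. By (2.9),

$$\phi_0(t_{s+1})\ge\tau^{-2}\|g_{j_a}\|^2.$$

This inequality is trivially true when $a=s+1$. So (2.7) gives $S_{s+1}\le t_{s+1}<t_*$.

On the other hand, Lemma 2.2 and (2.4) give

$$\sum_{i=0}^sD_i\ge c(T-\Lambda)-\frac{2p\Lambda r^2}{r-1},\qquad\sum_{i=1}^{s}z_i\le Z\Lambda\sum_{q\ge1}q\,r^{1-q}=\frac{Z\Lambda r^2}{(r-1)^2}.$$

It follows that

$$cT\le t_*+\left(c+\frac{2pr^2}{r-1}+\frac{Zr^2}{(r-1)^2}\right)\Lambda.$$

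Since $p\ge1$, this and (2.8) prove (2.6). Inequality (1.4) follows from (2.3). ∎

Theorem 2.1 concerns the first iterate that satisfies (1.3). The same hypothesis also gives convergence of the whole sequence, by the induction over eigencomponents used in [12] and [6].

**THEOREM 2.2.** *Let $\{x_k\}$ be generated by (2.1), with at most $p$ steps pending at any time. Then either $g_k=0$ for some $k$, or $g_k\to0$.*

*Proof.* Suppose that no $g_k$ vanishes. Let $d_1^k,\dots,d_n^k$ be the components of $g_k$ in an orthonormal eigenbasis, with eigenvalues $\sigma_1\le\dots\le\sigma_n$. Assume inductively that $\varepsilon_k=(\sum_{l<i}(d_l^k)^2)^{1/2}$ tends to zero.

Call $j$ *marked* if $\sigma_i\lambda(x_j)>3/2$. For marked $j$, Lemma 2.1 with $\beta=3/2$ and $t=0$ gives $\|g_j\|\le\sqrt3\,\varepsilon_j$. Step $l$ multiplies $|d_i^l|$ by at most $\kappa$. If $\nu(l)$ is not marked, it multiplies $|d_i^l|$ by at most $q=\max\{1/2,1-1/\kappa\}$.

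If no index up to $k$ is marked, then $|d_i^k|\le q^k|d_i^0|$. Otherwise, let $j\le k$ be the last marked index. Every step $l\in[j,k)$ with $\nu(l)$ marked is pending at time $j$. Therefore

$$|d_i^k|\le\sqrt3\,(\kappa/q)^p\,q^{k-j}\varepsilon_j.$$

Since $\max_{j\le k}q^{k-j}\varepsilon_j\to0$, we conclude that $d_i^k\to0$. ∎

## 3. Lower bounds for classical choices of the steplength

Suppose that the eigenvalues satisfy $\sigma_1=1$ and $\sigma_i+\sigma_{n+1-i}=\kappa+1$. Call a vector *balanced* if its eigencomponents $i$ and $n+1-i$ have equal moduli for all $i$. A balanced gradient has steepest descent steplength $2/(\kappa+1)$, and a step of this length keeps it balanced. Hence, if $g_0$ is balanced, every choice of $\nu(k)$ in (1.2) produces this constant steplength.

For $A=\mathrm{diag}(1,\kappa)$ and $g_0=(1,1)^t$ this is the familiar slow trajectory [10, 14]. Since $\ln\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$, it satisfies

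$$K(\theta)\ge\tfrac12(\kappa-1)\ln(1/\theta). \tag{3.1}$$

This example is insensitive to the retards. To exhibit their cost we use the cyclic strategy [6, (3.3)],

$$\nu(k)=(m+1)\lfloor k/(m+1)\rfloor, \tag{3.2}$$

for which $p=m+1$. We arrange that the first cycle amplifies a slowly decaying component and ends exactly at a balanced gradient. The initial gradient is found by inverting one cycle. Gu [7] uses this inversion for a different purpose, to prove fast asymptotic convergence from almost every initial point when the cycles are long enough.

**THEOREM 3.1.** *Let $m\ge1$, $\kappa\ge47$, and $A=\mathrm{diag}(1,12,\kappa-11,\kappa)$. There is an initial point for which the method (1.2), (3.2) satisfies*

$$\|g_k\|>\|g_0\|\qquad\text{for }1\le k\le m\kappa/24.$$

*Proof.* Put $N=2m+1$ and

$$\xi=10^{-N}+(\kappa-13)^{-N},\qquad\zeta=1-(\kappa-2)^{-N},\qquad(c_1,c_2,c_3,c_4)=(\xi,\zeta,\zeta,\xi).$$

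Let $g_0$ have squared components $w_i=c_i(\sigma_i-2)^{-N-1}$. Since $N$ is odd, these are positive, and

$$\sum_{i=1}^4(\sigma_i-2)w_i=-\xi\zeta+\zeta\xi=0. \tag{3.3}$$

Thus $\lambda(x_0)=1/2$, and this steplength is used for $m+1$ steps. The squared components of $g_{m+1}$ are

$$w_i(1-\sigma_i/2)^{N+1}=2^{-N-1}c_i.$$

So $g_{m+1}$ is balanced, and all later steplengths equal $2/(\kappa+1)$.

By (3.3), $\xi=w_1\ge10(w_2+w_3+w_4)$. Since $\xi\le2\cdot10^{-N}$ and $\zeta>22/25$,

$$\|g_0\|^2\le\tfrac{11}{10}\xi\le22\cdot10^{-N-1}<25w_2.$$

Each step of the first cycle multiplies the second component by $-5$. Hence $\|g_k\|>5^{k-1}\|g_0\|$ for $1\le k\le m+1$.

Each later step multiplies this component by $1-24/(\kappa+1)$. This factor is at least $5^{-24/\kappa}$, because $1-x\ge4^{-x}$ on $[0,1/2]$. Therefore

$$\|g_{m+1+j}\|>5^{\,m-24j/\kappa}\|g_0\|\qquad\text{for all }j\ge0,$$

and the result follows. ∎

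In this example $R(\theta/\tau)\le2\kappa\ln(\tau/\theta)+1$, by (2.3). So, for fixed $\theta$ and $\tau$, the factor $p$ in (1.4) cannot be replaced by $o(p)$, even if one considers only problems with large $\kappa$.

**COROLLARY 3.1.** *Let $W(\kappa,p,\theta)$ be the supremum of $K(\theta)$ over all dimensions, all matrices with condition number $\kappa$, all initial points, and all methods (1.2) with at most $p$ pending steps. There is an absolute constant $C$ such that, for $\kappa\ge47$, $p\ge2$, and $0<\theta<1$,*

$$\tfrac1{96}\,\kappa\big(p+\ln(1/\theta)\big)\le W(\kappa,p,\theta)\le C\,\kappa\big(p+\ln(1/\theta)\big).$$

*The same bounds hold if the retards are required to be at most $p-1$.*

*Proof.* For the upper bound, use (2.6) with $\tau=2$ and $t_*\le\ln(2/\theta)/\sigma_{min}$. Theorem 3.1 with $m=p-1$ gives $W\ge p\kappa/48$, and (3.1) gives $W\ge(\kappa/4)\ln(1/\theta)$. The average of these two inequalities implies the lower bound. ∎

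Thus, in the worst case, each unit of retard costs on the order of $\kappa$ iterations. This cost is added to that of the required precision and does not multiply it.

The next theorem shows that the restrictions on $\tau$ and on the powers in (2.2) are needed for every retard strategy.

**THEOREM 3.2.** *Fix $0<\theta<1$. Consider either*

(a) *the method (1.2) and a number $1\le\tau<\sqrt2$, or*

(b) *the steplengths (2.2) with a constant power $\rho<3$, and any $\tau\ge1$.*

*There are problems with $n\le3$ and $\kappa\to\infty$ on which $R(\theta/\tau)$ stays bounded, while $K(\theta)$ is at least a positive constant times $\kappa$ for every choice of $\nu(k)$.*

*Proof.* (a) Choose $\gamma$ with $\theta/\sqrt2<\gamma<\min\{\theta/\tau,1/\sqrt2\}$, and take

$$A=\mathrm{diag}\big(1,\tfrac{\kappa+1}2,\kappa\big),\qquad g_0=\big(\gamma,\sqrt{1-2\gamma^2},\gamma\big)^t.$$

This unit vector is balanced, so $\|g_k\|=\sqrt2\,\gamma\,(\frac{\kappa-1}{\kappa+1})^k$ for $k\ge1$. Hence

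$$K(\theta)\ge\tfrac12(\kappa-1)\ln(\sqrt2\,\gamma/\theta).$$

On the other hand, $\phi_0(t)\le\gamma^2+e^{-\kappa t}$ for $t\ge0$. So $\kappa\,t(\theta/\tau)\le-\ln(\theta^2/\tau^2-\gamma^2)$, and (2.3) bounds $R(\theta/\tau)$.

(b) Take $A=\mathrm{diag}(1,\kappa)$ and $g_0=(\kappa^{(\rho-3)/2},1)^t$. By induction, every $A^{(\rho-3)/2}g_k$ is balanced and every steplength equals $2/(\kappa+1)$. So (3.1) holds. Finally, $\phi_0(t)/\|g_0\|^2\le\kappa^{\rho-3}+e^{-2\kappa t}$ for $t\ge0$, so $\kappa\,t(\theta/\tau)$ stays bounded. ∎

## 4. Low precision and the conjugate gradient method

In the random problems of [6], the extreme eigenvalues are $1$ and $\kappa$, and the others are drawn between them. We take their distribution to be uniform.

**COROLLARY 4.1.** *Fix $\theta,\delta\in(0,1)$, orthonormal eigenvectors $v_1,\dots,v_n$, and an initial gradient with $(v_1^tg_0)^2\le\theta^2\|g_0\|^2/8$. Let the eigenvalues of $v_1$ and $v_n$ be $1$ and $\kappa$, and let each of the others be uniformly distributed on $[1,\kappa]$. With probability at least $1-\delta$, every iteration (2.1) with at most $p$ pending steps satisfies*

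$$K(\theta)\le\frac{8\,C(2)\,p}{\delta\,\theta^2}.$$

*Proof.* Put $t=4/(\delta\theta^2\kappa)$. For the eigenvalue $\sigma$ of any $v_i$ with $i\ge2$, the expectation of $e^{-2t\sigma}$ is at most

$$\frac1\kappa\int_0^\kappa e^{-2tx}\,dx\le\frac1{2t\kappa}=\frac{\delta\theta^2}8.$$

By Markov's inequality, with probability at least $1-\delta$ these eigenvectors contribute at most $\theta^2\|g_0\|^2/8$ to $\phi_0(t)$. In that case $\phi_0(t)\le\theta^2\|g_0\|^2/4$, so $t(\theta/2)\le t$. Now apply (2.6). ∎

The bound involves neither $n$ nor $\kappa$. In the experiment, the typical value of $(v_1^tg_0)^2/\|g_0\|^2$ is $1/n=2\cdot10^{-4}$, which satisfies the hypothesis for $\theta=0.1$. The corresponding threshold $\sqrt2\,|v_1^tg_0|/\|g_0\|$ is $0.02$. This is consistent with the reported failure of the GMR to reach $\theta=0.01$ within 1000 iterations when $\kappa\ge10^6$.

For CG the threshold can be of order $n^{-1/4}$ instead of $n^{-1/2}$. We show this on the equispaced version of the test problem.

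**THEOREM 4.1.** *Let $n\ge2$, let $A$ be diagonal with entries $\sigma_i=1+(\kappa-1)\frac{i-1}{n-1}$, and let $g_0=(1,\dots,1)^t$.*

(a) *For every $\kappa>1$ and every choice of $\nu(k)$, the method (1.2) satisfies*

$$\frac{\|g_k\|^2}{\|g_0\|^2}\le\frac2n+\frac1{2k+1}.$$

(b) *If $\theta\le n^{-1/4}$ and $\kappa$ is sufficiently large in terms of $n$, then CG needs exactly $n$ iterations to satisfy (1.3).*

*Proof.* (a) The vector $g_0$ is balanced. Hence $\|g_k\|^2\le\sum_iy_i^{2k}$, where $y_1,\dots,y_n$ are equispaced from $-1$ to $1$. The two endpoints contribute $2$. By convexity, the other points contribute at most

$$\frac{n-1}2\int_{-1}^1y^{2k}\,dy=\frac{n-1}{2k+1}.$$

(b) For $k<n$, the CG gradient is $\hat g_k=q_k(A)g_0$. Here $q_k$ is the orthogonal polynomial of degree $k$ for equal weights at the $\sigma_i$, normalized by $q_k(0)=1$; see [8]. The substitution $y=(n-1)(\sigma-1)/(\kappa-1)$ makes $q_k$ a multiple of the discrete Chebyshev polynomial $u_k$ on $\{0,\dots,n-1\}$. This polynomial satisfies [13, section 2.8]

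$$\sum_{y=0}^{n-1}u_k(y)^2=\frac n{2k+1}\prod_{j=1}^k(n^2-j^2),\qquad|u_k(0)|=\prod_{j=1}^k(n-j).$$

The point $\sigma=0$ corresponds to $y=-(n-1)/(\kappa-1)$, which tends to zero as $\kappa\to\infty$. Using $(n+j)/(n-j)\ge e^{2j/n}$, we obtain

$$\lim_{\kappa\to\infty}\frac{\|\hat g_k\|^2}{\|g_0\|^2}=\frac1{2k+1}\prod_{j=1}^k\frac{n+j}{n-j}\ge\frac{e^{k(k+1)/n}}{2k+1}.$$

With $z=2k+1$, the last expression equals $e^{(z^2-1)/(4n)}/z$. Its minimum over $z>0$ is attained at $z=\sqrt{2n}$ and equals

$$\frac{e^{1/2-1/(4n)}}{\sqrt{2n}}>n^{-1/2}.$$

So, for large $\kappa$, no index $k<n$ satisfies (1.3), whereas $\hat g_n=0$. ∎

For $n=5000$ and $\theta=0.1$, every retard strategy stops within 52 iterations on this model, whatever $\kappa$ is. CG needs 5000 iterations once $\kappa$ is large enough.

A small residual does not in general imply that $f$ has decreased, and the GMR is not monotone. This matters when the method computes Newton directions in a minimization algorithm. The iterate selected by (1.3), however, always achieves more than half of the Cauchy decrease.

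**THEOREM 4.2.** *Let $\{x_k\}$ be generated by (1.2) with arbitrary retards, and suppose that $K=K(\theta)$ is finite. Then*

$$f(x_0)-f(x_K)\ge(1-\theta^2/2)\,\big(f(x_0)-f(x_1)\big).$$

*In particular, $g_0^t(x_K-x_0)<0$.*

*Proof.* Put $H(u)=u^tA^{-1}u$, so that $H(g_k)=2(f(x_k)-\min f)$. Let $\mu=\lambda(x_j)$, with $j=\nu(k)$ and $k<K$, be the largest steplength used, and let $P=P(2/\mu)$. No step increases the modulus of an eigencomponent in the range of $P$. Since $j\le k<K$,

$$H(Pg_K)\le H(P(I-\mu A)g_j)=H(Pg_j)-\mu\,g_j^tP(2I-\mu A)g_j.$$

The matrix $2I-\mu A$ is negative definite on the range of $I-P$, so

$$g_j^tP(2I-\mu A)g_j\ge g_j^t(2I-\mu A)g_j=\|g_j\|^2.$$

Also $H((I-P)g_K)\le\frac\mu2\|g_K\|^2$. Therefore

$$H(g_K)\le H(Pg_j)-\mu\left(\|g_j\|^2-\tfrac12\|g_K\|^2\right).$$

If $j\ge1$, then $\|g_j\|>\|g_K\|$ gives $H(g_K)\le H(Pg_j)\le H(Pg_1)\le H(g_1)$. If $j=0$, then $\mu\|g_0\|^2=H(g_0)-H(g_1)$, and (1.3) gives the claimed inequality. The last assertion follows from the convexity of $f$. ∎

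## 5. Concluding remarks

The guarantees of the gradient method with retards depend on the number of pending steps, and no bound on the size of the retards is needed. Under the criterion (1.3), the method loses at most a factor of order $p$ to Richardson's iteration on any problem, provided that the two tolerances differ by a fixed factor larger than $\sqrt2$. The examples of section 3 show that neither limit can be improved.

The constant $C(\tau)$ given by our proof is large. Corollary 4.1 therefore explains why the iteration counts in [6] stay bounded as $\kappa$ grows, but it does not predict their values. We have not decided whether (1.4) holds at $\tau=\sqrt2$. The lower bound of order $m\kappa$ is proved for the cyclic strategy and a specially chosen initial point, and other strategies may depend less strongly on $m$. Finally, the lower bound for CG is proved for equispaced eigenvalues only, and its extension to random eigenvalues is open.
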